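# A necessary and sufficient condition for g-estimation when treatment varies in continuous time and covariates are recorded at visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Joffe and Small (2011) showed that discrete-time g-estimation remains valid for a treatment that is sequentially randomized in continuous time, provided that the whole process is Markov. We replace this sufficient condition by an exact one. Fix the dynamics of the covariates and let the treatment policy vary. A given estimating equation is then either unbiased under every policy or biased under an open dense set of policies. The first case occurs if and only if, wherever both treatments are possible, the recorded history predicts the test function as well as the full history does. No densities or smoothness are assumed. We determine the worst-case bias up to an absolute constant, and we characterize finite-time sequential randomization and the controlling-the-future assumption in the same way. When the outcome is the only covariate, the Markov property of the potential outcome is generically necessary, even among memoryless policies. Finally, we derive continuous-time from finite-time sequential randomization under weaker regularity conditions, and show that the implication is false without any.

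## 1. Introduction and motivation

This paper determines when g-estimation can be trusted in a study where treatment may switch at any moment, but the confounders are recorded only at scheduled visits. The unrecorded values between visits can bias the analysis even if every treatment decision is free of unmeasured confounding. We find the condition under which they do not.

We begin with the results that we improve.

### 1.1. Review of the results of Zhang, Joffe and Small

In g-estimation [Robins (1992, 1997)], one looks for the treatment effect under which treatment is conditionally unrelated to the implied treatment-free outcomes. The method rests on sequential randomization, which Lok (2008) formulated in continuous time through the intensity of treatment changes. We write CTSR for this continuous-time assumption.

Zhang, Joffe and Small (2011), henceforth ZJS, studied covariates that are seen only at visits. Their *modified g-estimation* adjusts for the recorded covariates, treatments and cumulative treatments. They justify it by *finite-time sequential randomization* (FTSR), which asks for sequential randomization on every finite schedule of visits. Their two theorems are:

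- **(Z1)** FTSR implies CTSR (their Theorem 4).
- **(Z2)** CTSR implies FTSR if covariates, treatment and potential outcome are jointly Markov (their Theorem 5).

ZJS ask how large the gap between the two assumptions is, and which feature of the data generating process decides the validity of g-estimation. They present (Z2) as a partial answer. It gives only a sufficient condition, and one that restricts the treatment decisions and the covariates as well as the outcome. Moreover, both proofs use joint densities. These do not exist in the additive model (1) below, where the difference between the actual and potential outcomes has an atom.

### 1.2. Other related work

Sun and Crawford (2023) compute the discretization bias of the g-formula in a linear diffusion model. Ryalen, Stensrud and Røysland (2026) develop identification for fully observed marked point processes. In that setting, Ohlendorff et al. (2026, Theorem 2) prove an analog of (Z1). Their grid condition concerns the choice made at a decision time and omits the current covariates, so it differs from FTSR. We know of no converse to (Z2).

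That adjustment for a complete predictor of the outcome removes confounding is a familiar idea. It appears as the prognostic score [Hansen (2008)] and as response-sufficient reduction [Guo, Dawid and Berzuini (2015)]; see Robins (1997) and Dawid and Didelez (2010) for related sequential conditions. The sufficiency parts of our characterizations are instances of this idea. Our main contribution is necessity.

Converses are known when all distributions compatible with a graph are allowed [Shpitser, VanderWeele and Robins (2010)]. We borrow from work on faithfulness the idea of proving that a dependence is typical by interpolating between two laws [Meek (1995), Boeken, Forré and Mooij (2024)]. Those results vary every mechanism in the graph, whereas we vary only the treatment policy. We represent policies by changes of measure, following Røysland (2011).

### 1.3. Examples

In both examples, the outcome is the only covariate.

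**Example 1 (A growth curve with a random slope).** Let the treatment-free outcome be $Y^0_t=U_0+U_1t+W_t$, where $U_0,U_1$ are standard normal, $W$ is a Brownian motion, and all three are independent. This process is not Markov, but its future depends on its past only through $(Y^0_0,Y^0_t)$. If the baseline value is recorded, Theorem 1 justifies g-estimation, however the physician uses the patient's history.

**Example 2 (An outcome in a random environment).** In simulation model M2 of ZJS, the treatment-free outcome is a non-Markov, regime-switching diffusion, and decisions depend only on current values. No bias was visible in their simulation. Theorem 4 shows that FTSR nevertheless fails for an open dense set of such policies.

### 1.4. Difficulties posed by covariates that respond to treatment

For one decision made after the covariates are recorded, necessity is easy. Treating exactly those subjects whose prognosis exceeds the mean of their stratum produces a bias, unless prognosis is constant within strata.

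Here the treatment at a visit was decided earlier, and it affects what is recorded. A change of policy therefore moves subjects between strata. Switching at the last instant does not avoid this, because even a very late switch may be detectable from the recorded data. We instead force the treatment at a visit by conditioning a Poisson switching process, and perturb around the policy under which everyone is treated at that visit. To first order, the movement between strata then has no effect.

Section 2 sets up the model. Section 3 contains the main theorem and the improvements of (Z2) and (Z1). Section 4 treats the controlling-the-future method, and Section 5 concludes. The longer proofs are in the Appendices.

## 2. A continuous-time model and its treatment policies

### 2.1. The deterministic model and sequential randomization

All processes are càdlàg on $[0,K]$. The treatment $A_t$ is binary, and the covariate vector $L_t$ includes the outcome $Y_t$. The treatment-free outcome $Y^0$ has no jump at $K$, and

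$$Y_t=Y^0_t+\Psi C_t,\qquad C_t=\int_0^tA_u\,du. \tag{1}$$

Put $X=(L,Y^0)$, $X_{0-}=X_0$ and $\mathcal Y_t=\sigma(Y^0_u:u\ge t)$. Let $\mathcal F_t$ be the filtration generated by $(X,A)$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole path $Y^0$. Both have their usual augmentations.

The process $N_t$ counts the switches of $A$, and we assume that it has an $\mathcal F$-intensity $\lambda$. Hence $A_t=A_{t-}$ almost surely for each $t>0$, so $A_t$ is $\mathcal F_{t-}$-measurable. We also assume $A_0\perp Y^0\mid X_0$, which takes care of a visit at time zero. For $T\subset[0,t)$, write

$$\mathcal K_T=\sigma(X_{u-},A_u:u\in T),\qquad \mathcal O_{T,t}=\mathcal K_T\vee\sigma(X_{t-}).$$

**Definition 1** (ZJS). *CTSR* holds if $\lambda$ is also a $\mathcal G$-intensity of $N$. *FTSR* holds if $A_t\perp\mathcal Y_t\mid\mathcal O_{T,t}$ for all $t\in(0,K)$ and all finite $T\subset[0,t)$.

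### 2.2. Treatment policies

We use two standard facts [Brémaud (1981), Chapters II and VI].

- (Watanabe) If $N_t-t$ is a $\mathcal G$-martingale, then $N$ is a unit Poisson process whose increments after $s$ are independent of $\mathcal G_s$.
- (Girsanov) If $\theta\ge0$ is predictable and $D=1+\int D_-(\theta-1)(dN-\lambda\,dt)$ is a martingale, then $N$ has intensity $\theta\lambda$ under the law with density $D_K$. The martingale property holds when $\theta$ and $\lambda$ are bounded.

Let $R$ be a law under which $M_t=N_t-t$ is a $\mathcal G$-martingale. It describes a trial in which treatment is switched completely at random. We do not restrict how $L$ responds to treatment under $R$.

**Definition 2.** Let $\mathcal D$ be the set of nonnegative $(R,\mathcal F)$-martingales $D_t=1+\int_0^tH_u\,dM_u$, where $H$ is $\mathcal F$-predictable and $\int_0^K|H_u|\,du<\infty$ almost surely. A *policy* is a law $Q$ with $dQ/dR=D_K>0$ for some $D\in\mathcal D$. The set of policies carries the total variation distance.

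Except in Section 3.4, we assume that the true law $P$ is a policy for some such $R$. This holds if $P$ satisfies CTSR with an intensity bounded away from zero and infinity, as the regularity conditions of ZJS require: take $\theta=1/\lambda$ to construct $R$. By conditioning on $Y^0$, the bounds may also depend on $Y^0$.

**Proposition 1.** *The policies form a convex set. All of them satisfy CTSR with an almost everywhere positive intensity, and they give $Y^0$ the same law. If $t>0$, $\mathcal F_{t-}\subset\mathcal H\subset\mathcal G_t$, and $\xi$ is $\mathcal G_t$-measurable and dominated by an integrable function of $Y^0$, then $E_Q(\xi\mid\mathcal H)$ does not depend on the policy $Q$.*

**Proof.** Convexity is clear. Each $D\in\mathcal D$ is a nonnegative $\mathcal G$-local martingale with constant mean, hence a $\mathcal G$-martingale. Since $D_0=1$, the law of $Y^0$ is unchanged. For a policy, Girsanov's theorem gives the intensity $1+H/D_-$ in both filtrations. This is positive at every switch, hence $dt\,dR$-almost everywhere. Finally, the density on $\mathcal G_t$ is $D_t=D_{t-}$, which is $\mathcal H$-measurable and cancels in Bayes' formula. ∎

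### 2.3. The modified g-estimation

Fix visits $0<t_1<\dots<t_J<K$. Let $\mathcal O_k\subset\mathcal F_{t_k-}$ be the information adjusted for at visit $k$. It may be any sub-$\sigma$-field, and so may include the cumulative treatments.

Let $\xi_k$ be the test function at visit $k$, evaluated at the true $\Psi$. It is measurable with respect to $\mathcal O_k\vee\sigma(Y^0)$. With the correct propensity scores, the estimating function has mean

$$B(Q)=\sum_{k=1}^JE_Q\big[\{A_{t_k}-Q(A_{t_k}=1\mid\mathcal O_k)\}\,\xi_k\big].$$

The *overlap set* of a $\sigma$-field $\mathcal O$ at time $t$ is $S=\{0<R(A_t=1\mid\mathcal O)<1\}$. Since the policies are equivalent measures, any of them may replace $R$ here. Let $S_k$ be the overlap set of $\mathcal O_k$ at $t_k$. We assume that $|\xi_k|\le G$ for a function $G$ of $Y^0$ such that

$$G\quad\text{and}\quad 1_{S_k}E_R(G\mid\mathcal O_k,A_{t_k}=a),\ a=0,1,\quad\text{are $R$-integrable.} \tag{2}$$

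All bounded test functions qualify. So do integrable future outcomes when $L=Y$ and $\mathcal O_k$ consists of the records from all visits, including baseline.

## 3. Justification of the modified g-estimation

### 3.1. A necessary and sufficient condition

**Definition 3.** A $\sigma$-field $\mathcal O\subset\mathcal G_t$ is *prognostically sufficient* for $\xi$ at time $t$ if $E(\xi\mid\mathcal F_{t-}\vee\mathcal O)$ agrees, almost surely on the overlap set, with an $\mathcal O$-measurable variable.

By Proposition 1, this property does not depend on the policy. Our main result is the following.

**Theorem 1.** *For any visits, adjustment $\sigma$-fields and test functions as in Section 2.3, the following are equivalent:*

*(a) $B(Q)=0$ for every policy $Q$;*

*(b) the policies with $B(Q)=0$ are dense in some nonempty open set of policies;*

*(c) for every $k$, $\mathcal O_k$ is prognostically sufficient for $\xi_k$ at $t_k$.*

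*If (c) fails, then $B\neq0$ on an open dense set of policies.*

**Proof.** See Appendix A. ∎

Three comments are in order.

- Condition (b) concerns one scalar equation, yet it forces (c) at every visit and in almost every stratum with overlap. Biases from different visits or strata cannot cancel in a stable way.
- Suppose that $B(Q)\ne0$, and that the test functions are continuous in the hypothesized effect with a locally integrable envelope. By the uniform law of large numbers, no sequence of roots converges to $\Psi$. When $B(Q)=0$, consistency still requires the usual identification condition.
- Genericity has a concrete meaning. If $B(Q')\ne0$ and $Q$ is any policy, then the mixture $(1-\epsilon)Q+\epsilon Q'$ is biased for all but countably many $\epsilon\in(0,1)$. This follows from Lemma 2.

### 3.2. The size of the bias

Consider one visit $t$, with $\mathcal O\subset\mathcal F_{t-}$ and a bounded test function $\xi$. Put $m=E(\xi\mid\mathcal F_{t-})$ and

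$$\beta(Q)=E_Q\big|\operatorname{Cov}_Q(A_t,\xi\mid\mathcal O)\big|,$$

$$\gamma(Q)=E_Q\big[\,|A_t-Q(A_t=1\mid\mathcal O)|\;|m-E_Q(m\mid\mathcal O)|\,\big].$$

Thus $\beta(Q)$ is the largest bias of the estimating function over test functions $w\xi$, where $w$ is $\mathcal O$-measurable and $|w|\le1$. The quantity $\gamma(Q)$ measures the prognostic information missing from the record, weighted by overlap.

**Theorem 2.** *For every policy, $\beta(Q)\le\gamma(Q)$. Conversely,*

$$\sup_Q\gamma(Q)\le289\,\sup_Q\beta(Q).$$

**Proof.** See Appendix B. ∎

Hence g-estimation is nearly unbiased under all policies exactly when prognostic sufficiency nearly holds under all policies. The constant has not been optimized, but it does not depend on the model, the visit or the bound on $\xi$.

### 3.3. Finite-time sequential randomization and the Markovian condition

**Theorem 3.** *The following are equivalent:*

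*(a) FTSR holds under every policy;*

*(b) the policies satisfying FTSR are dense in some nonempty open set of policies;*

*(c) at every $t\in(0,K)$, $\sigma(X_{t-})$ is prognostically sufficient for all bounded $\mathcal Y_t$-measurable variables.*

*In that case, $A_t\perp\mathcal Y_t\mid\mathcal O$ under every policy whenever $\sigma(X_{t-})\subset\mathcal O\subset\mathcal F_{t-}$.*

**Proof.** Clearly (a) implies (b). Theorem 1, with a single visit, shows that (b) implies (c).

Assume (c), and take $\mathcal O$ as in the statement. Off the overlap set of $\sigma(X_{t-})$, the treatment $A_t$ is a function of $X_{t-}$. That set therefore contains the overlap set of $\mathcal O$. Hence $\mathcal O$ is prognostically sufficient for $w\xi$, for all bounded $\mathcal O$-measurable $w$ and bounded $\mathcal Y_t$-measurable $\xi$. Theorem 1 gives $\operatorname{Cov}_Q(A_t,\xi\mid\mathcal O)=0$. This proves the last assertion, and with it (a). ∎

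In words, the gap between CTSR and FTSR is the condition

$$\mathcal Y_t\perp\mathcal F_{t-}\mid X_{t-}\quad\text{on the overlap set,} \tag{3}$$

apart from a nowhere dense set of policies.

- Every process covered by (Z2) satisfies (3). Indeed, the Markov property gives $E(\xi\mid\mathcal F_{t-})=E(\xi\mid X_{t-},A_t)$, and the conclusion of (Z2) removes $A_t$. Unlike (Z2), condition (3) allows long memory in the treatment decisions and in the covariates.
- An exceptional set is unavoidable. If $L=Y$ and $A_0$ is constant, the randomized trial $R$ satisfies FTSR whatever the law of $Y^0$.

The next result derives (3) from a Markov assumption on the outcome alone. It uses no densities and so applies to model (1).

**Proposition 2.** *Suppose that, for each $r\le K$ and each finite product $\xi$ of bounded continuous functions of values $Y^0_u$, $u\ge r$, there is a bounded Borel function $\phi$ with*

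$$E_P(\xi\mid\mathcal F_{\tau-})=\phi(\tau,X_{\tau-},A_\tau)\quad\text{on }\{0<\tau<r\}$$

*whenever $\tau$ is a constant or one of the switching times $\tau_1,\tau_2,\dots$. Then $\mathcal Y_t\perp\mathcal F_{t-}\mid X_{t-}$ for almost every $t$. If the functions $\phi$ are continuous, this holds for every $t\in(0,K)$, and FTSR holds under every policy.*

**Proof.** Let $\delta_t=\phi(t,X_{t-},A_{t-})-\phi(t,X_{t-},1-A_{t-})$ and $H_t=\operatorname{sign}(\delta_t)1\{t<r,\,t\le\tau_j\}$. Use in turn the hypothesis at switching times, CTSR, and the hypothesis at constant times:

$$\begin{aligned}0&=E_P\int H_t\{\xi-\phi(t,X_{t-},1-A_{t-})\}\,dN_t\\&=E_P\int H_t\{\xi-\phi(t,X_{t-},1-A_{t-})\}\lambda_t\,dt=E_P\int_0^{r\wedge\tau_j}|\delta_t|\lambda_t\,dt.\end{aligned}$$

Let $j\to\infty$. Since $\lambda>0$, we have $\delta_t=0$ almost surely for almost every $t<r$. If $\phi$ is continuous, then $\delta$ is left-continuous and vanishes on all of $(0,r)$. When $\delta_t=0$, we get $E(\xi\mid\mathcal F_{t-})=\phi(t,X_{t-},0)$.

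Now use products at rational times from a countable class of functions generating the Borel sets. Those involving only times after $t$ generate $\mathcal Y_t$. The monotone class theorem and Theorem 3 finish the proof. ∎

The necessity in Theorem 3 allows policies that use the whole history. When treatment affects no covariate except the outcome, policies that use only the current state already force it. Let $\Theta$ be the set of Borel functions $\theta(t,a,x)$ bounded away from zero and infinity, with the uniform distance. The *memoryless policy* $Q_\theta$ has intensity $\theta(t,A_{t-},X_{t-})$.

**Theorem 4.** *Write $L=(Y,L^-)$ and $X^0=(Y^0,L^-)$. Suppose that $N$ is independent of $(X^0,A_0)$ under $R$, and that $R(A_0=0\mid X^0)$ is a positive function of $X^0_0$. If*

$$\mathcal Y_t\perp(X^0_u)_{u<t}\mid X^0_{t-}\qquad\text{for all }t\in(0,K), \tag{4}$$

*then FTSR holds under every policy. Otherwise, FTSR fails under $Q_\theta$ for all $\theta$ in an open dense subset of $\Theta$.*

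**Proof.** See Appendix C. ∎

For $L=Y$, the hypotheses reduce to $P(A_0=0\mid Y_0)>0$, and (4) says that the process $Y^0_{t-}$ is Markov. Theorem 4 is then a direct converse to (Z2).

### 3.4. From finite-time to continuous-time sequential randomization

In this subsection, $P$ need not be a policy.

**Theorem 5.** *Suppose that $N$ has a bounded $\mathcal F$-intensity. Suppose also that, for almost every $t$, there are increasing sets $T_n\subset[0,t)$, with dense union and largest elements $s_n$, for which the probabilities*

$$q_n=P(A_t\ne A_{s_n}\mid\mathcal O_{T_n,t})$$

*satisfy one of the following:*

*(i) the variables $q_n/(t-s_n)$ are uniformly integrable;*

*(ii) $T_n=[0,s_n]$ and $E(q_n^2)=o(t-s_n)$.*

*Then FTSR implies CTSR.*

**Proof.** See Appendix D. ∎

Condition (i) is weaker than what is used for (Z1). Appendix C of ZJS deduces from four regularity conditions that, with the earlier visits fixed, the normalized switching probability converges to a conditional expectation of a bounded intensity. The means converge too, so Scheffé's lemma gives convergence in $L^1$. A diagonal choice of visits, avoiding fixed discontinuities, then yields (i).

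Since $E(q_n^2)=E(q_n1\{A_t\ne A_{s_n}\})$, condition (ii) says only that a recent switch goes undetected by the current covariates. Some such condition is needed.

**Example 3 (FTSR without CTSR).** Take $K=2$, $\Psi\ne0$, $L=Y$, $A_0=0$ and $Y^0_t=U(t-1)^+$, with $U$ uniform on $(0,1)$. Given $U$, let $I$ be Bernoulli with mean $p=(1+U)/3$. Let $N'$ be an independent unit Poisson process. Set $dN=I\,dN'$ on $[0,1]$ and $dN=dN'$ afterwards.

Before both the first switch and time 1, the $\mathcal G$-intensity is $pe^{-t}/(1-p+pe^{-t})$. Otherwise it equals 1. It is bounded away from zero and infinity, but it depends on $U$, which is not yet known. So CTSR fails.

FTSR nevertheless holds. For $t>1$, $Y^0_{t-}$ determines $\mathcal Y_t$. For $t\le1$, $X_{t-}$ determines $C_t$. On $\{C_t=0\}$, we have $A_t=0$ almost surely. The event $\{C_t>0\}$ equals $\{I=1\}\cap\{N'_t>0\}$ almost surely. Given this event, the history up to $t$ is a function of $N'$ and is independent of $U$.

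## 4. The controlling-the-future method

When g-estimation fails, ZJS use a method that they attribute to Joffe and Robins. It adds the next potential outcome to the propensity score and tests against later ones. Its assumption has the form

$$A_t\perp\mathcal W\mid\mathcal O^+, \tag{5}$$

where $\mathcal O^+\subset\mathcal F_{t-}\vee\sigma(Y^0)$ and $\mathcal W\subset\sigma(Y^0)$. ZJS support it with graphs and simulations. It also has an exact characterization.

**Theorem 6.** *If $\mathcal O^+$ is prognostically sufficient at $t$ for all bounded $\mathcal W$-measurable variables, then (5) holds under every policy. Otherwise, (5) fails under an open dense set of policies.*

**Proof.** See Appendix A. ∎

## 5. Conclusion

Under continuous-time sequential randomization and positivity, prognostic sufficiency is the exact condition for g-estimation to be valid in a way that survives small changes in how treatment is decided. No weaker assumption on the dynamics can justify the method for an open set of policies, and Theorem 2 quantifies the cost of violating it.

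The results have limits. They do not list the exceptional policies under which the bias happens to vanish. They assume a binary treatment and correct propensity scores. They also do not exclude other estimators that use further knowledge of the dynamics or of the policy.

## Appendix A: Proofs of Theorems 1 and 6

In Appendices A–C, $E$ denotes expectation under $R$. Fix $t>0$, a $\sigma$-field $\mathcal O\subset\mathcal G_t$ with overlap set $S$, and a $\mathcal G_t$-measurable $\xi$ with an envelope $G$ as in (2). Write $A=A_t$ and $\langle V\rangle=E(V\mid\mathcal O)$, and set $0/0=0$. Inside expectations, $D\in\mathcal D$ stands for $D_t$. Define

$$\pi_D=\frac{\langle DA\rangle}{\langle D\rangle},\qquad b(D)=E[D(A-\pi_D)\xi].$$

For $s<t$ and $a\in\{0,1\}$, let

$$r^a_s=R(A=a\mid\mathcal G_s)=\tfrac12\{1+(-1)^{A_s+a}e^{-2(t-s)}\},\qquad \kappa^a_s=\frac{1\{A=a\}}{r^a_s}.$$

The first lemma shows that the treatment at time $t$ can be forced.

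**Lemma 1.** *Let $D\in\mathcal D$ and $s<t$. If $U^0,U^1\ge0$ are $\mathcal F_s$-measurable with sum $D_s$, then some element of $\mathcal D$ agrees with $D$ on $[0,s]$ and equals $U^0\kappa^0_s+U^1\kappa^1_s$ at time $t$.*

**Proof.** The formula for $r^a_u$ extends to $u=t$, where it equals $1\{A=a\}$. It shows that $r^a$ is a bounded martingale with $dr^a_u=(1-2r^a_{u-})\,dM_u$. Continue $D$ by $\sum_aU^ar^a_u/r^a_s$ on $[s,t]$, and keep it constant afterwards. ∎

**Lemma 2.** *The functional $b$ is $L^1$-continuous on $\mathcal D$. For $D,D'\in\mathcal D$, the function $\epsilon\mapsto b((1-\epsilon)D+\epsilon D')$ is real analytic on $(0,1)$.*

**Proof.** We have

$$\langle D\rangle|\pi_D-\pi_{D'}|=|\langle(D-D')(A-\pi_{D'})\rangle|\le\langle|D-D'|\rangle. \tag{6}$$

So $|b(D)-b(D')|\le2cE|D-D'|$ if $|\xi|\le c$. Replacing $\xi$ by $\xi1\{G\le c\}$ changes $b(D)$ by at most $E[DG1\{G>c\}]=E[G1\{G>c\}]$, uniformly in $D$. This proves continuity.

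For complex $z$ with $0<\operatorname{Re}z<1$, let $D^z=(1-z)D+zD'$. Then

$$|\langle D^z\rangle|\ge\min(\operatorname{Re}z,1-\operatorname{Re}z)\,\langle D+D'\rangle.$$

Hence $\langle D^zA\xi\rangle-\langle D^zA\rangle\langle D^z\xi\rangle/\langle D^z\rangle$ is holomorphic in $z$. On compact sets it is bounded by a multiple of the integrable variable $\langle(D+D')G\rangle$. Its expectation is therefore holomorphic. ∎

On $S$, define $\mu^a=\langle\kappa^a_0\xi\rangle/\langle\kappa^a_0\rangle$. Since $r^a_0$ is bounded away from zero, $1_S\mu^a$ is integrable by (2).

**Lemma 3.** *If $b$ vanishes on $\mathcal D$, then for $a=0,1$,*

$$E\big[1_S1\{A=a\}(\xi-\mu^{1-a})\mid\mathcal F_{t-}\big]=0.$$

**Proof.** By symmetry, take $a=0$. Put $V=1_S(1-A)(\xi-\mu^1)$.

Let $D'\in\mathcal D$ be bounded, and put $D^\epsilon=(1-\epsilon)\kappa^1_0+\epsilon D'$ and $\pi^\epsilon=\pi_{D^\epsilon}$. Lemma 1 and convexity give $D^\epsilon\in\mathcal D$. Off $S$, the variable $A$ is $\mathcal O$-measurable, so $D^\epsilon(A-\pi^\epsilon)=0$ there. Also, $\langle D^\epsilon(A-\pi^\epsilon)\rangle=0$. Hence

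$$0=b(D^\epsilon)=E[D^\epsilon1_S(A-\pi^\epsilon)(\xi-\mu^1)].$$

The contribution of $\kappa_0^1$ is a multiple of $E[1_S(1-\pi^\epsilon)\langle\kappa^1_0(\xi-\mu^1)\rangle]$, which is zero by the definition of $\mu^1$. Dividing by $\epsilon$, we obtain

$$E[D'1_S(A-\pi^\epsilon)(\xi-\mu^1)]=0.$$

On $S$ we have $\langle\kappa^1_0\rangle>0$, so $\pi^\epsilon\to1$ as $\epsilon\downarrow0$. Dominated convergence gives $E(D'V)=0$.

Let $s<t$ and $F\in\mathcal F_s$. Apply Lemma 1 with $D\equiv1$, $U^0=r^0_s1_F$ and $U^1=1-U^0$. The resulting $D'$ is bounded and equals $1_F$ on $\{A=0\}$. Thus $E(1_FV)=0$. Such events form an algebra generating $\mathcal F_{t-}$. ∎

**Proof of Theorem 1.** Let $B_k$ be the functional $b$ for visit $k$, so that $B=\sum_kB_k$ is defined on all of $\mathcal D$.

*(c) implies (a).* At a given visit, let $m=E(\xi\mid\mathcal F_{t-}\vee\mathcal O)$. Then $b(D)=E[D(A-\pi_D)1_Sm]$. This vanishes because $1_Sm$ is $\mathcal O$-measurable.

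*(a) implies (b).* This is immediate.

*(b) implies (c).* By continuity, $B$ vanishes on a neighborhood of some policy, with density $D$ say. For any $D'\in\mathcal D$, the mixture $(1-\epsilon)D+\epsilon D'$ is a policy in that neighborhood when $\epsilon$ is small. Lemma 2 then gives $B(D')=0$. So $B$ vanishes on $\mathcal D$.

We next separate the visits. Suppose that $B_1+\dots+B_j$ vanishes on $\mathcal D$, with $j\ge2$. Given $D\in\mathcal D$, apply Lemma 1 with $s=t_{j-1}$, $t=t_j$ and $U^0=0$. The resulting $D'$ has $B_k(D')=B_k(D)$ for $k<j$. It also has $B_j(D')=0$, because it forces $A_{t_j}=1$. Hence $B_1+\dots+B_{j-1}$ vanishes on $\mathcal D$, and so does $B_j$. By downward induction, every $B_k$ vanishes.

Fix a visit. Since $\mathcal O\subset\mathcal F_{t-}$, Lemma 3 gives

$$m=\mu^1\ \text{ on }S\cap\{A=0\},\qquad m=\mu^0\ \text{ on }S\cap\{A=1\}. \tag{7}$$

The variable $\kappa_0^0$ is $\mathcal F_{t-}$-measurable and vanishes on $\{A=1\}$. So $\mu^0=\langle\kappa^0_0m\rangle/\langle\kappa^0_0\rangle=\mu^1$ on $S$. Thus $m=\mu^0$ on $S$, which is (c).

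Finally, the zero set of $B$ is closed, and it is nowhere dense when (b) fails. ∎

**Proof of Theorem 6.** Take $\mathcal O=\mathcal O^+$. Condition (5) says that $b$ vanishes for every test function $w\xi$, with $w$ bounded and $\mathcal O^+$-measurable and $\xi$ bounded and $\mathcal W$-measurable. Sufficiency follows as above.

The policies satisfying (5) form a closed set. If it has an interior point, Lemma 2 shows that all these functionals vanish on $\mathcal D$. Replacing $\xi$ by $w\xi$ replaces $\mu^a$ by $w\mu^a$. Applying Lemma 3 for every $w$ therefore gives its conclusion with $\mathcal F_{t-}\vee\mathcal O^+$ in place of $\mathcal F_{t-}$. This yields (7), and prognostic sufficiency follows as before. ∎

## Appendix B: Proof of Theorem 2

The bound $\beta\le\gamma$ holds because $\operatorname{Cov}_Q(A,\xi\mid\mathcal O)=\operatorname{Cov}_Q(A,m\mid\mathcal O)$. For the converse, scale so that $|m|\le1$.

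*Step 1: Reduction to the spread within an arm.* For an integrable $\mathcal F_{t-}$-measurable $F\ge0$, put

$$F_a=F1\{A=a\},\quad p_a=\langle F_a\rangle,\quad \mu_a=\frac{\langle F_am\rangle}{p_a},\quad d_a=\frac{\langle F_a|m-\mu_a|\rangle}{p_a},$$

$$\pi=\frac{p_1}{p_0+p_1},\quad h=\pi p_0,\quad \beta(F)=E[h|\mu_1-\mu_0|],\quad W_a(F)=E[hd_a].$$

For the density of a policy, $\beta$ has its earlier meaning. The triangle inequality in each arm gives

$$\gamma\le W_0+W_1+\beta. \tag{8}$$

The functionals $\beta(F)=E|\langle F(A-\pi)m\rangle|$ and $W_0(F)=E[\pi\langle F_0|m-\mu_0|\rangle]$ are Lipschitz in $L^1$, and so is $W_1$. This follows from (6) and the analogous bound $p_a|\mu_a-\mu'_a|\le2\langle|F-F'|\rangle$.

Let $\beta^*$ and $W^*$ be the suprema of $\beta$ and $\max(W_0,W_1)$ over $\mathcal D$. Both are finite. Policies are dense in $\mathcal D$, so by (8) it suffices to prove $W^*\le144\beta^*$.

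*Step 2: Moving subjects between the arms.* Define the positive linear operators $\Gamma^a_sU=E(U\mid\mathcal F_s)\kappa^a_s$, which preserve expectations. Let $s\uparrow t$ along a sequence. Then $\kappa^a_s\to1\{A=a\}$ almost surely. If $U\ge0$ is integrable, $\mathcal F_{t-}$-measurable and zero off $\{A=a\}$, martingale convergence and Scheffé's lemma give $\Gamma^a_sU\to U$ in $L^1$.

Fix $F=D_t$ with $D\in\mathcal D$. For $\mathcal F_{t-}$-measurable $U$ with $0\le U\le F_0$, put

$$V=F_1+\Gamma^1_sF_0,\qquad \Phi_s(U)=U+V-\Gamma^1_sU.$$

By Lemma 1, $\Gamma^0_sU+\Gamma^1_s(F-U)$ is the value at $t$ of an element of $\mathcal D$. Its $L^1$ distance from $\Phi_s(U)$ tends to zero. For each fixed $U$, therefore,

$$\beta(\Phi_s(U))\le\beta^*+o(1),\qquad W_1(\Phi_s(U))\le W^*+o(1). \tag{9}$$

From now on $h,\pi,p_a,\mu_a,d_a$ refer to $F$, and pointwise statements are made on $\{h>0\}$. Let $\nu=\langle Vm\rangle/\langle V\rangle$ and $d=\langle V|m-\nu|\rangle/\langle V\rangle$.

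*Step 3: A bound on $d$.* The treated part $V'$ of $\Phi_s(F_0/2)$ satisfies $V/2\le V'\le V$ and $V'\ge F_1$. Let $\nu'$ and $d'$ be defined from $V'$ as $\nu$ and $d$ are from $V$. Then

$$d\le2\,\frac{\langle V|m-\nu'|\rangle}{\langle V\rangle}\le4d'.$$

The value of $h$ for $\Phi_s(F_0/2)$ is at least $h/2$. By (9),

$$E(hd)\le8W^*+o(1). \tag{10}$$

*Step 4: Selecting on prognosis.* For $0<\epsilon<1$, take $U^\pm=\epsilon\pi F_01\{\pm(m-\mu_0)>0\}$. These do not depend on $s$. The two arms of $\Phi_s(U^\pm)$ have conditional masses $u^\pm=\langle U^\pm\rangle$ and $v^\pm=\langle V-\Gamma^1_sU^\pm\rangle$. Since $0\le\Gamma^1_sU^\pm\le\epsilon\Gamma^1_sF_0\le\epsilon V$,

$$u^++u^-\le\epsilon h,\qquad v^\pm\ge p_1\ge h,\qquad v^\pm\ge(1-\epsilon)\langle V\rangle.$$

The positive and negative parts of $V(m-\nu)$ each have conditional mean $\langle V\rangle d/2$. So the mean $\nu^\pm$ of $m$ in the treated arm satisfies

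$$|\nu^\pm-\nu|=\frac{|\langle(\Gamma^1_sU^\pm)(m-\nu)\rangle|}{v^\pm}\le\frac{\epsilon d}{2(1-\epsilon)}.$$

The integrand of $\beta(\Phi_s(U^\pm))$ is

$$\frac{v^\pm}{u^\pm+v^\pm}|\langle U^\pm(m-\nu^\pm)\rangle|\ge\frac{|\langle U^\pm(m-\nu)\rangle|-u^\pm|\nu^\pm-\nu|}{1+\epsilon}.$$

Where $\nu\le\mu_0$, we have $\langle U^+(m-\nu)\rangle\ge\epsilon hd_0/2$. Where $\nu>\mu_0$, we have $\langle U^-(\nu-m)\rangle\ge\epsilon hd_0/2$. Add the two integrands, take expectations, and let $s\uparrow t$ in (9) and (10):

$$2(1+\epsilon)\beta^*\ge\frac\epsilon2W_0(F)-\frac{4\epsilon^2}{1-\epsilon}W^*.$$

By symmetry, the same holds with $W_1(F)$ in place of $W_0(F)$. Taking the supremum over $F$ and $\epsilon=1/17$ gives $\frac{36}{17}\beta^*\ge\frac1{68}W^*$, that is, $W^*\le144\beta^*$. ∎

## Appendix C: Proof of Theorem 4

For bounded $\mathcal Y_t$-measurable $\xi$, the hypotheses give

$$m:=E(\xi\mid\mathcal F_{t-})=E(\xi\mid X^0_u,\ u<t).$$

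So (4) implies condition (c) of Theorem 3, which proves the first assertion.

Suppose that (4) fails. Choose $t$ and $\xi$ so that $m$ is not a function of $X^0_{t-}$, and let $\mathcal O=\sigma(X_{t-})$. For bounded Borel $\theta$, write $\theta_u=\theta(u,A_{u-},X_{u-})$ and

$$D^\theta=\prod_{\tau_j\le t}\theta_{\tau_j}\,\exp\int_0^t(1-\theta_u)\,du,$$

$$\Delta(\theta)=\langle D^\theta A\xi\rangle\langle D^\theta\rangle-\langle D^\theta A\rangle\langle D^\theta\xi\rangle.$$

For $\theta\ge0$, the density $D^\theta$ leaves the law of $(X^0,A_0)$ unchanged. Given these variables, it makes treatment switch at rate $\theta_u$. Moreover, $\Delta(\theta)=0$ if and only if $\operatorname{Cov}(A,\xi\mid\mathcal O)=0$ under this law. In particular, FTSR under $Q_\theta$ requires $\Delta(\theta)=0$.

For complex $\theta$ with $|\theta|\le c$, we have $|D^\theta|\le c^{N_t}e^{(1+c)t}$, which is square integrable. So $\Delta$, as a map into $L^1$, is continuous, and it is entire along lines.

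It is thus enough to find one bounded $\theta_1\ge0$ with $\Delta(\theta_1)\ne0$. Indeed, for any $\theta_0\in\Theta$, the functions $(1-\epsilon)\theta_0+\epsilon\theta_1$, $0\le\epsilon<1$, belong to $\Theta$, and $\Delta$ vanishes for only finitely many $\epsilon$.

Assume that no such $\theta_1$ exists. Put $w=R(A_0=0\mid X^0)$. Let $f(u,x)\ge0$ be bounded, Borel and zero for $u$ outside some $[u_1,u_2]\subset(0,t)$, and put

$$e_f=\exp\Big\{-\int_0^tf(u,X^0_u)\,du\Big\}.$$

We claim that there is a bounded function $\nu$ of $X^0_{t-}$, not depending on $f$, such that

$$E[we_f(\xi-\nu)]=0. \tag{11}$$

*The case $\Psi=0$.* Here $\mathcal O=\sigma(X^0_{t-})$. Start treatment at rate $f(u,X^0_{u-})$ and never stop it. The probability of $A=0$ given $X^0$ is $we_f$. The vanishing covariance gives (11) with $\nu=E(\xi\mid X^0_{t-})$.

*The case $\Psi\ne0$.* Now $C_u$ is a function of $X_{u-}$, and $\mathcal O=\sigma(X^0_{t-},C_t)$. Choose $\eta>0$ with $2\eta<u_1$ and $u_2<t-\eta$. Use the following memoryless rates, all others being zero:

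- an untreated subject with $C_u=0$ starts at rate 1 for $u\in(0,\eta)\cup(t-\eta,t)$;
- a treated subject with $C_u<u$ stops at rate 1 for $u<2\eta$;
- an untreated subject with $C_u>0$ starts at rate $f(u,X^0_{u-})$.

Subjects with $A_0=1$ never stop, so $C_t=t$. Those who restart have $C_t>\eta$, as do those who start before $\eta$ and never stop. So $0<C_t<\eta$ occurs in only two ways: a single early episode with no restart, or a first start after $t-\eta$. Given $X^0$, the joint density of $(C_t,A)$ at $c\in(0,\eta)$ is therefore

$$(1-e^{-\eta})e^{-c}\,we_f\quad\text{for }A=0,\qquad e^{c-2\eta}\,w\quad\text{for }A=1.$$

The vanishing covariance gives

$$\frac{E(we_f\xi\mid X^0_{t-})}{E(we_f\mid X^0_{t-})}=\frac{E(w\xi\mid X^0_{t-})}{E(w\mid X^0_{t-})}.$$

Taking $\nu$ to be the right side proves (11).

The variables $e_f$ include 1 and are closed under multiplication. By right-continuity of the paths, they generate $\sigma(X^0_u:u<t)$. The monotone class theorem turns (11) into $w(m-\nu)=0$. Since $w>0$, this contradicts the choice of $\xi$. ∎

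## Appendix D: Proof of Theorem 5

Expectations are now under $P$. Let $\lambda\le c$ and $M^P=N-\int\lambda\,du$. By $L^2$ convergence of conditional expectations along finite subsets, the independence in FTSR extends to arbitrary sets $T\subset[0,t)$.

Fix $u_1<u_2$, an $\mathcal F_{u_1}$-measurable $\zeta$ and a $\mathcal Y_{u_2}$-measurable $\xi$, both bounded by 1. The function $\psi(u)=E(\zeta\xi M^P_u)$ is Lipschitz, and $v(u)=E\{E(\xi\mid\mathcal F_{u-})^2\}$ is nondecreasing. Take $t\in(u_1,u_2)$ at which both are differentiable and the hypothesis holds. Almost every $t$ qualifies. We show that $\psi'(t)=0$.

Put $\delta_n=t-s_n$ and $I_n=1\{A_t\ne A_{s_n}\}$, and let

$$\zeta_n=E(\zeta\mid\mathcal K_{T_n}),\qquad m_n=E(\xi\mid\mathcal K_{T_n}),\qquad m=E(\xi\mid\mathcal F_{t-}).$$

The $\sigma$-fields $\mathcal K_{T_n}$ increase to $\mathcal F_{t-}$ up to null sets. So $\zeta_n\to\zeta$ and $m_n\to m$, almost surely and boundedly.

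Write $\Delta$ for an increment over $(s_n,t]$, with $s_n>u_1$. We have

$$|E[(\zeta-\zeta_n)\xi\,\Delta M^P]|\le2c\delta_nE|\zeta-\zeta_n|,\qquad E[\zeta_nm_n\,\Delta M^P]=0,$$

$$\Big|E\Big[\zeta_n(\xi-m_n)\int_{s_n}^t\lambda_u\,du\Big]\Big|\le c\delta_nE|m-m_n|,$$

$$E|\Delta N-I_n|\le E[\Delta N(\Delta N-1)]\le c^2\delta_n^2.$$

Together these give

$$\psi(t)-\psi(s_n)=E[\zeta_n(\xi-m_n)I_n]+o(\delta_n).$$

By FTSR, $E(I_n\mid\mathcal O_{T_n,t}\vee\mathcal Y_t)=q_n$, so we may replace $I_n$ by $q_n$. Conditioning on $\mathcal F_{t-}$ then replaces $\xi$ by $m$. Hence

$$|\psi(t)-\psi(s_n)|\le E[q_n|m-m_n|]+o(\delta_n).$$

Under (i), the expectation is $o(\delta_n)$ by uniform integrability. Under (ii), $\mathcal K_{T_n}=\mathcal F_{s_n-}$ up to null sets, so $E(m-m_n)^2=v(t)-v(s_n)=O(\delta_n)$. The Cauchy–Schwarz inequality again gives $o(\delta_n)$. Thus $\psi'=0$ almost everywhere on $(u_1,u_2)$, and

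$$E[\zeta\xi(M^P_{u_2}-M^P_{u_1})]=0. \tag{12}$$

Now let $\xi$ be a finite product of bounded functions of $Y^0$ at arbitrary times. Split $(u_1,u_2]$ at those times. On each piece, every factor belongs either to the past of its left endpoint or to the future of its right endpoint. So (12) holds on each piece, and by addition on the whole interval.

The monotone class theorem gives $E\{M^P_{u_2}-M^P_{u_1}\mid\mathcal F_{u_1}\vee\sigma(Y^0)\}=0$. Since $M^P$ is $L^1$-continuous, it remains a martingale in the usual augmentation $\mathcal G$. This is CTSR. ∎
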